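# Linear systems and zero-sum games with Markov chains and multiplicative fractional Brownian motion in infinite horizon: an exact criterion and critical Hurst indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the moments of a linear equation with constant coefficients and multiplicative fractional Brownian noise grow at most exponentially. The Hurst index satisfies $H>1/2$, integrals are pathwise, and the dimensions of the state and of the noise are arbitrary. The criterion consists of a spectral bound and finitely many inequalities for traces of products of resolvents. It does not depend on the intensity of the noise, but it can depend on $H$. Each system has a rational critical index $H_c$, the criterion holds exactly for $H\ge H_c$, and every rational number in $(1/2,1)$ occurs as $H_c$. When the criterion holds, we also compute the weak-noise limit of the moment Lyapunov exponents. For linear-quadratic games driven by Brownian motion, fractional Brownian motion and a Markov chain, with coefficients constant in each regime, we obtain a necessary and sufficient condition for some discount rate to make the state square integrable. Under this condition, with definite control weights and strong discounting, there is a unique saddle point among controls adapted to the Brownian motion and the chain.

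## 1. Introduction

A linear-quadratic (LQ) problem on an infinite horizon can be posed only if the state is square integrable against a discount weight $e^{2Kt}$. Adjoint equations, Riccati equations and saddle points all come after this requirement.

For Brownian noise and Markov switching, the requirement is met for all sufficiently negative $K$. With constant coefficients, the best $K$ is read off from the linear equation for the second moments [6]. Infinite horizon control problems with random coefficients are treated in [23], and zero-sum games in [21].

Much less is known for fractional Brownian motion (fBm). The infinite horizon regulator with additive fBm is studied in [13]. Liu, Fan and Li [15] propose an infinite horizon zero-sum game driven by Brownian motion, a Markov chain and fBm, where the fBm is again additive. LQ problems in which fBm multiplies the state are solved for a scalar state on a finite horizon in [12] and, recently, in [10].

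The obstacle on an infinite horizon is already visible in the equation $dx=ax\,dt+gx\,dB^H$, for which
$$\mathbb E\,x(t)^2=x(0)^2\exp(2at+2g^2t^{2H}).$$
If $H>1/2$ and $g\ne0$, no discount rate is strong enough; see [24] for scalar moment stability. A noise that only rotates the state, on the other hand, is harmless. For matrix and infinite-dimensional equations there are results on almost sure stability and Lyapunov spectra [2, 5, 7]. The pathwise estimates in [5] cover the scalar example too, so they cannot separate these two cases. We know of no earlier necessary and sufficient condition for general non-commuting coefficients.

This paper gives such a condition. Long memory lets the noise imitate any constant drift $\lambda$ during a time $t$ at an entropy cost $O(t^{2-2H})=o(t)$. All drifted systems must therefore be controlled simultaneously. Bounding their eigenvalues is not enough, because the remaining noise can resonate with their oscillations. The contributions are as follows.

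- For $dX=AX\,dt+\sum_lG_lX\,dB^H_l$ with $H>1/2$, either all moments are bounded by exponentials, or $t^{-1}\log\mathbb E\|X(t)\|\to\infty$. The first case occurs exactly under Assumption A of Section 2 (Theorem 5.5).
- Under Assumption A, the $p$th moment Lyapunov exponent tends to $p\sup_\lambda s(A+\sum_l\lambda_lG_l)$ as the noise intensity tends to zero, where $s$ is the spectral abscissa (Theorem 5.5). This limit can exceed the exponent of the noiseless system.
- Assumption A holds exactly for $H\ge H_c$, with $H_c$ rational. Every rational number in $(1/2,1)$ is critical for some system with a single fBm (Theorem 5.6). Thus increasing $H$ can restore exponential moment bounds and never destroys them.
- For games with Brownian motion, fBm and a Markov chain, whose coefficients depend only on the regime, the same criterion decides whether an admissible discount rate exists. With definite control weights and strong discounting, it gives a unique saddle point when the players observe the Brownian motion and the chain (Theorem 6.2).

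Several ideas are borrowed. The spectral part of Assumption A is Gårding's hyperbolicity condition, and our use of semialgebraic functions follows the theory of hyperbolic equations [11]. The norms of Section 3 are in the spirit of Kreiss [14]. The last step of Lemma 3.3 is the method of Cass, Litterer and Lyons [4]. Lemma 5.4 rests on Furstenberg's principle [9] that random unimodular products grow unless they preserve some structure.

Section 2 states the problem and the criterion. Section 3 proves finite horizon estimates that are uniform in the drift. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats the game, and Section 7 concludes.

## 2. Preliminaries and notations

Fix $H\in(1/2,1)$ and put $\beta=H-1/2$. We write $\langle\xi\rangle=1+|\xi|$, so that $\langle\xi+\eta\rangle\le\langle\xi\rangle\langle\eta\rangle$. The Sobolev norms on $\mathbb R$ are given by $\|f\|_\sigma^2=\int\langle\xi\rangle^{2\sigma}|\hat f(\xi)|^2d\xi$. For a matrix $M$, $\rho(M)$ is the spectral radius and $s(M)$ is the largest real part of an eigenvalue.

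Let $B^H$ be a $d$-dimensional fBm, $W$ a Brownian motion of any dimension, and $\alpha$ a Markov chain on a finite set $\mathbb S$ with generator $(q_{ij})$. They are independent and generate the filtration $\mathbb F$. The space $L^{2,K}_{\mathbb F}$ consists of the progressively measurable processes with $\mathbb E\int_0^\infty e^{2Kt}|x(t)|^2dt<\infty$.

With $u=(u_1,u_2)$, the state equation is
$$
\begin{aligned}
dx={}&[A(\alpha)x+B(\alpha)u]\,dt+\sum_k[C_k(\alpha)x+D_k(\alpha)u]\,dW_k\\
&+\sum_{l=1}^d[G_l(\alpha)x+h_l(\alpha)]\,dB^H_l,\qquad x(0)=x_0\in\mathbb R^n,\quad\alpha(0)=i.
\end{aligned}\tag{2.1}
$$
Player 1 minimizes and Player 2 maximizes
$$
J^K(u_1,u_2)=\frac12\,\mathbb E\int_0^\infty e^{2Kt}\big[x^TQ(\alpha)x+2u^TS(\alpha)x+u^TR(\alpha)u\big]dt.\tag{2.2}
$$
Here $Q(i)$ and $R(i)$ are symmetric, and $R(i)$ has diagonal blocks $R_{11}(i)$ and $R_{22}(i)$. The model of [15] has $G_l=0$ but allows random, time-dependent coefficients. No result of [15] is used below.

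Section 6 reduces (2.1) to the Young equation
$$
dX=AX\,dt+\sum_{l=1}^dG_lX\,dB^H_l,\qquad X(0)=I,\tag{2.3}
$$
for a pair $(A,G)$, where $A,G_1,\dots,G_d$ are constant complex $N\times N$ matrices. Until then we study (2.3) and write $B$ for $B^H$.

Let $\Phi_t[y]$ be the solution of (2.3) driven by a path $y$. Let $\underline\Gamma_p(A,G)$ and $\overline\Gamma_p(A,G)$ be the lower and upper limits of $t^{-1}\log\mathbb E\|X(t)\|^p$ as $t\to\infty$. For $\lambda\in\mathbb R^d$ put $A_\lambda=A+\sum_l\lambda_lG_l$.

For $c>s(A)$, let $\mathsf R(\xi)=(c+\mathrm i\xi-A)^{-1}$ and consider the quotients
$$
\frac{\big|\operatorname{tr}\big(\mathsf R(\xi_1)G_{l_1}\mathsf R(\xi_2)G_{l_2}\cdots\mathsf R(\xi_k)G_{l_k}\big)\big|}{\prod_{j=1}^k\langle\xi_j-\xi_{j+1}\rangle^{H-1/2}},\qquad \xi_{k+1}=\xi_1.\tag{2.4}
$$
Let $\mu_c(A,G)$ be the supremum of the $k$th root of (2.4) over $1\le k\le N^2$, all indices $l_j$ and all real $\xi_j$. It is homogeneous of degree one in $G$.

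**Assumption A.** (i) $s^*:=\sup_{\lambda\in\mathbb R^d}s(A_\lambda)<\infty$.

(ii) $\sup_{\lambda\in\mathbb R^d}\mu_c(A_\lambda,G)<\infty$ for some $c>s^*$.

Neither this assumption nor $s^*$ changes when $G$ is multiplied by a nonzero real number.

We use the following known facts.

**(F1)** [8] A linear Young equation has an invertible propagator. It is continuous in the driver for Hölder norms of order greater than $1/2$, and entire in complex parameters that enter the driver linearly. Let $2<p<3$. If the coefficients and the $p$-variation rough path norm of the driver are bounded by $M$, then the propagator and its inverse are bounded in terms of $M$, $p$ and the dimensions.

**(F2)** (Procesi and Razmyslov [17, 18]) A product of $N^2$ complex $N\times N$ matrices is a linear combination of shorter products of these matrices, the empty product included. The coefficients are universal polynomials in the traces of products of length at most $N^2$.

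**(F3)** (Borell [3]) If a compact set has Gaussian measure at least $1/2$, the Cameron–Martin distance $V$ to it satisfies $\mathbb P(V>r)\le e^{-r^2/2}$.

**(F4)** (Royen [20]) Closed symmetric convex sets are nonnegatively correlated under a centered Gaussian measure.

**(F5)** (Lovász local lemma [1]) Suppose that each of $n$ events has probability at most $x(1-x)^2$, with $0<x<1$, and is independent of the family of the others with at most two exceptions. Then none of them occurs with probability at least $(1-x)^n$.

## 3. Finite horizon estimates

A *decomposition* of $(A,G)$ consists of real numbers $\omega_a$ and nonzero complementary projections $\Pi_a$ commuting with $A$. Put $\omega_{ab}=\omega_a-\omega_b$ and $\Omega=\sum_a\omega_a\Pi_a$. Its *letters* are the matrices
$$
\Pi_a,\qquad D=A-\mathrm i\Omega,\qquad F^l_{ab}=\langle\omega_{ab}\rangle^{-\beta}\,\Pi_aG_l\Pi_b.
$$
It is *$\kappa$-bounded* for a Hilbert norm on $\mathbb C^N$ if all letters have operator norm at most $\kappa$. No bound is imposed on the $\omega_a$.

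To define the *cluster decomposition*, order the imaginary parts of the eigenvalues of $A$ and cut at every gap longer than $1$. Let $\Pi_a$ be the spectral projection of the $a$th cluster and $\omega_a$ its smallest imaginary part. The *word norm* is given by
$$|v|_*^2=\sum_w|wv|^2,$$
where $w$ runs over all products of fewer than $N^2$ letters, including $I$.

**Lemma 3.1.** Let $|c|\le\kappa$ and $c-s(A)\ge1/\kappa$. The constants below depend only on $\kappa,N,d,H$ and their subscripts.

(i) For every decomposition with $\rho(D)\le\kappa$,
$$
\mathsf R(\xi)\Pi_a=\sum_{j<N}c_jD^j\Pi_a,\qquad|c_j|\le C\langle\xi-\omega_a\rangle^{-1}.\tag{3.1}
$$
Moreover, for every $k$ the quotient (2.4) is at most
$$
C_k\max_{a_1,\dots,a_k}\ \max_{j_1,\dots,j_k<N}\big|\operatorname{tr}\big(D^{j_1}F^{l_1}_{a_1a_2}\cdots D^{j_k}F^{l_k}_{a_ka_1}\big)\big|.\tag{3.2}
$$

(ii) Suppose that the spectrum of $A$ lies in $|\operatorname{Re}z|\le\kappa$ and that $\mu_c(A,G)\le\kappa$. Then the cluster decomposition satisfies
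$$
D^j\Pi_a=\sum_{m=1}^Nc_m\mathsf R(\omega_a+m),\qquad|c_m|\le C_j,\tag{3.3}
$$
and it is $C$-bounded for the word norm.

*Proof.* (i) Let $z=c+\mathrm i(\xi-\omega_a)$, so that $\mathsf R(\xi)\Pi_a=(z-D)^{-1}\Pi_a$. The eigenvalues of $D$ and $A$ have the same real parts. Hence $|\det(z-D)|\ge C^{-1}\langle\xi-\omega_a\rangle^N$, and the Cayley–Hamilton theorem gives (3.1).

Insert $G_l=\sum\langle\omega_{ab}\rangle^\beta F^l_{ab}$ and (3.1) in (2.4), and use
$$
\langle\omega_{ab}\rangle\le\langle\omega_a-\xi\rangle\langle\xi-\xi'\rangle\langle\xi'-\omega_b\rangle.\tag{3.4}
$$
Each resolvent then contributes a factor $\langle\xi_j-\omega_{a_j}\rangle^{2\beta-1}\le1$. This gives (3.2).

(ii) Translate so that $\omega_a=0$, and set
$$
p_1(z)=\prod_{z'}\frac{z'-z}{1+|z'|},\qquad p_2(z)=\prod_{m=1}^N(c+\mathrm im-z).
$$
Here $z'$ runs over the eigenvalues outside cluster $a$, with multiplicity. The function $z^jp_2/p_1$ is holomorphic and bounded by $C_j$ on the $1/2$-neighborhood of the cluster. Let $p_3$ be its Hermite interpolation polynomial at the eigenvalues of the cluster, counted with multiplicity. Cauchy's formula for divided differences shows that $p_3$ has bounded coefficients.

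The rational function $p_3p_1/p_2$ has a numerator of degree less than $N$, and its value at $A$ is $D^j\Pi_a$. Its partial fraction expansion is (3.3).

The spectrum of $D$ is bounded, so words of length at most $N^2$ without a letter $F$ have bounded traces. For any other such word, the trace vanishes or has the form
$$\operatorname{tr}\prod_m\big(D^{j_m}\Pi_{a_m}G_{l_m}\big)\Big/\prod_m\langle\omega_{a_ma_{m+1}}\rangle^\beta .$$
This is bounded by (3.3) and $\mu_c\le\kappa$. By (F2), every word of length $N^2$ is a combination of shorter words with bounded coefficients. Therefore $|Mv|_*\le C|v|_*$ for each letter $M$. ∎

*Remark.* Under Assumption A(i), the affine function $\lambda\mapsto\operatorname{Re}\operatorname{tr}A_\lambda$ is bounded above, hence constant. The spectra of all $A_\lambda$ therefore lie in one vertical strip. Under Assumption A, Lemma 3.1 thus applies uniformly in $\lambda$. It shows that (2.4) is bounded uniformly in $\lambda$ for every $c>s^*$ and every fixed $k$. In particular, a block triangular pair satisfies Assumption A if its diagonal blocks do.

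We next separate the long memory of the noise from its local irregularity, using Pólya's mixture of triangular covariances.

**Lemma 3.2.** One can write $B=Y+\int_0^\cdot\Lambda(s)\,ds$, where $Y$ and $\Lambda$ are independent centered Gaussian processes with independent components, and the following hold.

(i) The increments of $Y$ are stationary. Their covariance kernel $\varphi_0(r)$ is nonnegative, decreases in $|r|$, and vanishes for $|r|\ge1$. Moreover $\varphi_0(r)\le C|r|^{2\beta-1}$ and $\hat\varphi_0(\xi)\le C\langle\xi\rangle^{-2\beta}$.

(ii) $\Lambda$ is stationary. There is an independent centered Gaussian process $\Lambda'$ such that $\Lambda-\Lambda(0)+\Lambda'$ is a multiple of a Brownian motion.

*Proof.* By scaling,
$$H(2H-1)|r|^{2H-2}=c_H\int_0^\infty(\tau-|r|)_+\,\tau^{2H-4}d\tau.$$
Let $\varphi_0$ and $\varphi_1$ be the contributions of $\tau<1$ and $\tau>1$. The Fourier transform of $(\tau-|r|)_+$ is $4\xi^{-2}\sin^2(\tau\xi/2)$, so both kernels are positive definite. They define $Y$ and $\Lambda$.

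The function $\hat\varphi_0$ is bounded, and it is at most the spectral density $C|\xi|^{-2\beta}$ of fractional noise. This gives (i). Since $\xi^2\hat\varphi_1(\xi)\le C$, the increments of $\Lambda$ are dominated in covariance by those of a multiple of a Brownian motion. This gives (ii). ∎

From now on fix
$$q=\frac1{1-\beta}\in(1,2),\qquad\max\Big\{\frac13,\beta\Big\}<\gamma<\frac12.$$
Then $\|\phi\mathbf 1_{[0,1]}\|_\beta\le C\|\phi\|_{C^\gamma[0,1]}$, and $\Lambda$ is locally $\gamma$-Hölder.

**Lemma 3.3.** Let $(A,G)$ have a $\kappa$-bounded decomposition. There is a function $V$ of $Y|_{[0,1]}$ with $\mathbb P(V>r)\le e^{-r^2/2}$ such that, in the corresponding operator norm,
$$
\Big\|\Phi_t\Big[\zeta Y+\int_0^\cdot\phi\Big]^{\pm1}\Big\|\le\exp\big(C(1+V^q+\|\phi\|_\beta^q)\big).\tag{3.5}
$$
This holds simultaneously for $t\le1$, complex $|\zeta|\le1$ and all $\mathbb C^d$-valued $\phi$. The constant depends only on $\kappa,N,d,H$.

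*Proof.* Put $e_\omega(s)=\langle\omega\rangle^\beta e^{-\mathrm i\omega s}$. Let $Z[y]$ be the vector with components $\int_0^\cdot e_{\omega_{ab}}\,dy_l$. Then $e^{-\mathrm i\Omega t}\Phi_t[y]$ solves the linear equation with coefficients $D,F^l_{ab}$ and driver $(t,Z[y])$. Since $e^{\pm\mathrm i\Omega t}$ is bounded, we need estimates for $Z$ that are uniform in the frequencies.

Let $f=\sum c_j\mathbf 1_{I_j}$, with disjoint intervals $I_j\subset[0,1]$. Then
$$
\|e_\omega f\|_{-\beta}^2\le\|f\|_\beta^2\le C\sum_j|c_j|^2|I_j|^{1-2\beta}\le C\|c\|^2_{\ell^{1/\beta}}.\tag{3.6}
$$
The first inequality uses $\langle\omega\rangle\le\langle\xi\rangle\langle\xi-\omega\rangle$. The second follows from the double integral form of the Sobolev norm and $\int_I\int_{I^c}|s-t|^{-1-2\beta}ds\,dt=C|I|^{1-2\beta}$. The third is Hölder's inequality. By duality,
$$
\Big\|Z\Big[\int_0^\cdot\phi\Big]\Big\|_{q\text{-var};[0,1]}\le C\|\phi\|_\beta.\tag{3.7}
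$$

Splitting at $r=1/\langle\omega\rangle$ and using the monotonicity of $\varphi_0$ gives $|\int_0^xe^{\mathrm i\omega r}\varphi_0(r)dr|\le C\langle\omega\rangle^{-2\beta}$ for all $x\ge0$. Integrating first in the variable that carries the larger frequency, we get
$$
\Big|\iint_{s<t,\ s,t\in I}e_\omega(s)e_{\omega'}(t)\varphi_0(t-s)\,ds\,dt\Big|\le C|I|.\tag{3.8}
$$
Thus the second iterated integrals of $Z[Y]$ over $I$ have mean $O(|I|)$. Taking $\omega'=-\omega$ shows that the increments over $I$ have variance $O(|I|)$.

For the centered part of an iterated integral, tile the triangle $\{s<t\}\subset I^2$ by dyadic squares. Those of generation $n\ge1$ have the form $I_j\times I_j'$ and side $\ell=2^{-n}|I|$. Let $\mathsf G$ and $\mathsf G'$ be the covariance matrices of the two components over the intervals $(I_j)$ and $(I_j')$. By (3.6) and (3.8),
$$\operatorname{tr}\mathsf G'\le C|I|,\qquad\|\mathsf G\|\le C\min\{|I|,\ell^{1-2\beta}\}.$$
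By Wick's formula, the variance of generation $n$ is at most $C\|\mathsf G\|\operatorname{tr}\mathsf G'$. The partial sums over generations are Riemann sums of the Young integral. Its centered part therefore has $L^2$ norm at most $C|I|\log(e/|I|)$.

Gaussian hypercontractivity and Kolmogorov's criterion for rough paths [8] now bound the expected $\gamma$-Hölder rough path norm of $Z[Y]$, uniformly in the frequencies. Choose a compact set $\mathcal S$ of paths, each Hölder of order greater than $1/2$, on which this norm is at most $C$ and such that $\mathbb P(Y\in\mathcal S)\ge1/2$. Let $V$ be the Cameron–Martin distance to $\mathcal S$. Its tail bound is (F3).

By the bound on $\hat\varphi_0$ and duality, a Cameron–Martin path of norm $r$ equals $\int_0^\cdot\psi$ on $[0,1]$, with $\|\psi\|_\beta\le Cr$. Hence (3.7) gives
$$Z\Big[\zeta Y+\int_0^\cdot\phi\Big]=\zeta Z[y]+g,\qquad y\in\mathcal S,\quad\|g\|_{q\text{-var}}\le C(1+V+\|\phi\|_\beta).$$
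Cut $[0,1]$ into at most $1+\|g\|^q_{q\text{-var}}$ intervals on each of which $g$ has $q$-variation at most $1$. Since $\gamma+1/q>1$, Young's inequality bounds the $1/\gamma$-variation rough path norm of $(t,\zeta Z[y]+g)$ on each interval by a constant. Apply (F1) on each interval and multiply. ∎

Let $\mathcal N_k$ be the supremum of
$$\Big\|\Phi_t\Big[\zeta\big(B(k+\cdot)-B(k)\big)+\int_0^\cdot\phi\Big]^{\pm1}\Big\|$$
over $t\le1$, $|\zeta|\le1$ and $\|\phi\|_\beta\le1$.

**Corollary 3.4.** In the setting of Lemma 3.3, for each $\eta>0$ there is $M=M(\eta,\kappa,N,d,H)$ such that
$$
\mathbb P(\mathcal N_k\le M\text{ for }0\le k<n)\ge e^{-\eta n},\qquad n\ge1.\tag{3.9}
$$
If $\mathcal N_0\le M$ and $\|\phi\|_\beta\le M$, then as $\varepsilon\to0$,
$$
\begin{aligned}
\Phi_t[\varepsilon B]&=e^{tA}+O_M(\varepsilon)\qquad(t\le1),\\
\Phi_1[\varepsilon B]^{-1}\Phi_1\Big[\varepsilon B+\varepsilon\int_0^\cdot\phi\Big]&=I+\varepsilon\,U(\phi)+O_M(\varepsilon^2),
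\end{aligned}\tag{3.10}
$$
where $U(\phi)=\sum_l\int_0^1e^{-tA}G_le^{tA}\phi_l(t)\,dt$.

*Proof.* By (3.5), $\mathcal N_k$ is bounded in terms of $\|\Lambda\|_{C^\gamma[k,k+1]}$ and the shifted variable $V_k$. Apply (F4) to the former and (F5) to the latter. Since $Y$ and $\Lambda$ are independent, this proves (3.9). The expansions (3.10) are Cauchy's estimates in the complex variable $\varepsilon$. ∎

## 4. Infinite horizon SDE: sufficiency

In this section Assumption A holds. We write $|\cdot|_\lambda$ for the word norm of $(A_\lambda,G)$, $\|\cdot\|_\lambda$ for its operator norm, and $\mathsf R_\lambda$ for the resolvent of $A_\lambda$.

**Lemma 4.1.** For all $\lambda,\delta\in\mathbb R^d$ and $v\in\mathbb C^N$,
$$|v|\le|v|_{\lambda+\delta}\le e^{C(1+|\delta|)}|v|_\lambda.$$

*Proof.* Use the cluster decomposition of $A_\lambda$, and put $P_\xi=\sum_a\langle\xi-\omega_a\rangle^\beta\Pi_a$. By (3.1) and (3.4),
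$$
\|P_\xi^{-1}\|_\lambda+\|P_\xi\mathsf R_\lambda(\xi)P_\xi\|_\lambda\le C,\qquad\|P_\xi^{-1}G_lP_{\xi'}^{-1}\|_\lambda\le C\langle\xi-\xi'\rangle^\beta.
$$
A Neumann series gives $\|P_\xi\mathsf R_{\lambda+\delta}(\xi)P_\xi\|_\lambda\le C$ for $|\delta|\le\delta_0$, where $\delta_0>0$ does not depend on $\lambda$ or $\xi$. Consequently
$$
\|\mathsf R_{\lambda+\delta}(\xi)\|_\lambda\le C,\qquad\|\mathsf R_{\lambda+\delta}(\xi)G_l\mathsf R_{\lambda+\delta}(\xi')\|_\lambda\le C\langle\xi-\xi'\rangle^\beta.
$$
By (3.3), the letters of $(A_{\lambda+\delta},G)$ are bounded in $\|\cdot\|_\lambda$. Each word $w$ that occurs in $|\cdot|_{\lambda+\delta}$ thus satisfies $|wv|\le|wv|_\lambda\le C|v|_\lambda$. Iterating in steps of length $\delta_0$ proves the lemma. ∎

**Theorem 4.2.** Under Assumption A, for every $p>0$,
$$
\mathbb E\|X(t)\|^p\le C_pe^{C_pt}\quad(t\ge0),\qquad\limsup_{\varepsilon\downarrow0}\overline\Gamma_p(A,\varepsilon G)\le ps^*.
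$$

*Proof.* By Jensen's inequality we may take $p\ge1$. Let $0<\varepsilon\le1$, and let $L\ge1$ be an integer. Put $\lambda_k=\varepsilon\Lambda(kL)$, and let $\eta_k$ be the $\gamma$-Hölder seminorm of $\Lambda$ on $[kL,(k+1)L]$. On that interval, $\Phi[\varepsilon B]$ solves the equation for the pair $(A_{\lambda_k},G)$ with driver
$$\varepsilon\Big(Y+\int_{kL}^\cdot(\Lambda(s)-\Lambda(kL))\,ds\Big).$$

Condition on $\Lambda$. Keep $\lambda_k$ fixed, and replace the factor $\varepsilon$ in this driver by a complex $\zeta$ with $|\zeta|\le1$. Let $\Xi_k$ be twice the supremum of the $\|\cdot\|_{\lambda_k}$ norms of the resulting propagators from $kL$ to $kL+t$, over $\zeta$ and $t\le L$. By the Schwarz lemma, the actual propagator differs from $e^{tA_{\lambda_k}}$ by at most $\varepsilon\Xi_k$. Lemma 3.3 and $q<2$ give
$$
\mathbb E[\Xi_k^{2p}\mid\Lambda]^{1/(2p)}\le\exp\big(C_{L,p}(1+\eta_k^q)\big).
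$$
Since $e^{LA_\lambda}=e^{\mathrm iL\Omega}e^{LD}$, with $D$ bounded and $s(D)\le s^*$, we also have
$$\|e^{LA_\lambda}\|_\lambda\le m_L:=CL^Ne^{s^*L}.$$

Change norms at the times $kL$ by Lemma 4.1. For $(n-1)L<t\le nL$ this gives
$$
\|\Phi_t[\varepsilon B]\|\le C_L\,e^{C|\Lambda(0)|}\prod_{k<n}e^{C(1+\varepsilon L\eta_k)}(m_L+\varepsilon\Xi_k),
$$
where $C$ does not depend on $L$.

Given $\Lambda$, the $\Xi_k$ with even indices are independent, and so are those with odd indices. Apply the Cauchy–Schwarz inequality to these two groups, and once more to separate $\Lambda(0)$. We obtain
$$
\mathbb E\|\Phi_t[\varepsilon B]\|^p\le C_{L,p}\Big(\mathbb E\prod_{k<n}\psi_\varepsilon(\eta_k)^{2p}\Big)^{1/2},
$$
where
$$\psi_\varepsilon(x)=e^{C(1+\varepsilon Lx)}\big(m_L+\varepsilon e^{C_{L,p}(1+x^q)}\big).$$

The function $\log\psi_\varepsilon$ is increasing and convex, and each $\eta_k$ is a seminorm. The last product is therefore a convex function of the increments of $\Lambda$. By Lemma 3.2(ii) and Jensen's inequality, its expectation does not decrease when $\Lambda$ is replaced by a multiple of a Brownian motion. The $\eta_k$ then become independent copies of one variable $\eta$ with Gaussian tails. Hence
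$$
\mathbb E\|\Phi_t[\varepsilon B]\|^p\le C_{L,p}\big(\mathbb E\,\psi_\varepsilon(\eta)^{2p}\big)^{n/2}<\infty.
$$

Taking $\varepsilon=L=1$ proves the first assertion. By dominated convergence,
$$\limsup_{\varepsilon\downarrow0}\overline\Gamma_p(A,\varepsilon G)\le\frac pL\log(e^Cm_L).$$
Let $L\to\infty$. ∎

## 5. Infinite horizon SDE: necessity

We first show that constant drifts cost nothing at the exponential scale.

**Lemma 5.1.** Let $X_\lambda$ solve (2.3) for the pair $(A_\lambda,G)$. Then
$$
2\,\underline\Gamma_{p/2}(A_\lambda,G)\le\underline\Gamma_p(A,G).\tag{5.1}
$$
Suppose also that $B=B'+B''$, with independent centered Gaussian summands and $\operatorname{Cov}B'\ge\frac12\operatorname{Cov}B$. Then for fixed $\lambda$,
$$
\mathbb E\log\mathbb E\big[\|X_\lambda(T)\|\,\big|\,B'\big]\le\log\mathbb E\|X(T)\|+o(T).\tag{5.2}
$$

*Proof.* Take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,1]$. For a step function $f$ on $[0,T]$, Plancherel's theorem gives
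$$
\Big|\int f\Big|^2=\Big|\int f\,\chi(\cdot/T)\Big|^2\le CT^{1-2\beta}\int|\hat f|^2|\xi|^{-2\beta}d\xi=C'T^{2-2H}\,\mathbb E\Big|\int f\,dB_1\Big|^2.
$$
So the path $t\mapsto\lambda t$ has squared Cameron–Martin norm $O(T^{2-2H})=o(T)$ on $[0,T]$, both for $B$ and for $B'$. Shifting the driver by this path turns $X$ into $X_\lambda$.

The Cameron–Martin formula and the Cauchy–Schwarz inequality give (5.1). For (5.2), apply the entropy inequality $\mathbb E_Q\log F\le\log\mathbb E_PF+\operatorname{Ent}(Q|P)$, with $P$ the law of $B'$ and $Q$ its shift. ∎

**Lemma 5.2.** Let the pairs $(A_n,G_n)$ have $\kappa$-bounded decompositions, and let $\varepsilon_n\to0$. Then for every $p>0$,
$$\liminf_n\underline\Gamma_p(A_n,\varepsilon_nG_n)\ge p\liminf_ns(A_n).$$

*Proof.* Conjugation does not change growth rates, so we may assume that the norms are Euclidean. Passing to a subsequence, assume that $e^{A_n}\to P$ and $s(A_n)\to s_0$. Then $\rho(P)=e^{s_0}$.

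Split $\mathbb C^N$ into the spectral subspace of $P$ for the eigenvalues of modulus $e^{s_0}$ and its spectral complement. Fix a small $\eta>0$. In suitable norms, every matrix close to $P$ preserves the cone $\{|v_2|\le|v_1|\}$ and multiplies $|v_1|$ there by at least $e^{s_0-\eta}$.

For large $n$, (3.10) shows that all unit-time propagators have this property on the event in (3.9). On that event the propagator over a final incomplete interval has a bounded inverse. Thus $\underline\Gamma_p(A_n,\varepsilon_nG_n)\ge p(s_0-\eta)-\eta$. ∎

For a norm $\mathsf n$ on $\mathbb C^N=\mathbb R^{2N}$, put $v(\mathsf n)=\int e^{-\mathsf n(x)}dx$.

**Lemma 5.3.** For each $\eta>0$ there is $\delta(\eta)>0$, depending only on $\eta$ and $N$, with the following property. Let $g$ be an integrable random matrix with $|\det g|=1$, and put $\mathsf n'(x)=\mathbb E\,\mathsf n(gx)$. Then $v(\mathsf n')\le v(\mathsf n)$. If $v(\mathsf n')\ge e^{-\delta(\eta)}v(\mathsf n)$, then
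$$\mathbb P\big(e^{-\eta}\mathsf n'\le\mathsf n\circ g\le e^\eta\mathsf n'\big)\ge1-\eta.$$

*Proof.* Let $\psi(u)=e^{-u}-1+u\ge0$, and define
$$\Delta(\mathsf m,\mathsf n')=v(\mathsf n')^{-1}\int e^{-\mathsf n'}\psi(\mathsf m-\mathsf n')\,dx.$$
Then $\mathbb E\Delta(\mathsf n\circ g,\mathsf n')=v(\mathsf n)/v(\mathsf n')-1$, which proves the first claim.

By Markov's inequality, it remains to show that $\Delta(\mathsf m_k,\mathsf n_k')\to0$ implies $\mathsf m_k/\mathsf n_k'\to1$ uniformly. The quantity $\Delta$ is invariant under linear changes of variable. By John's theorem we may therefore assume $|x|\le\mathsf n_k'(x)\le\sqrt{2N}|x|$. Along a subsequence, $\mathsf n_k'$ converges to a norm, and $\mathsf m_k$ converges to the same norm almost everywhere. Convex functions that converge on a dense set converge locally uniformly [19, Theorem 10.8]. ∎

Suppose now that $\Gamma:=\underline\Gamma_1(A,G)<\infty$. We have
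$$\|X(t)\|^N\ge|\det X(t)|=\exp\operatorname{Re}\operatorname{tr}\Big(At+\sum_lG_lB_l(t)\Big).$$
Since $2H>1$, this forces $\operatorname{Re}\operatorname{tr}G_l=0$. Adding a real multiple of $I$ to $A$, we also assume $\operatorname{Re}\operatorname{tr}A=0$. For $r\ge1$ put
$$s_r=1+\max\{|\operatorname{Re}z|:\ z\in\operatorname{spec}A_\lambda,\ |\lambda|\le r\}.$$
Call $(\lambda,\theta)$ *admissible* if $|\lambda|\le r$ and $\theta\ge2s_{2r}$ for some $r\ge1$.

By self-similarity, $X_\lambda(t/\theta)$ has the law of the solution for the pair $(\theta^{-1}A_\lambda,\theta^{-H}G)$. We measure the noise on this time scale by
$$\bar\mu(\lambda,\theta)=\mu_1(\theta^{-1}A_\lambda,\theta^{-H}G).$$

**Lemma 5.4.** Under these hypotheses, $\bar\mu(\lambda,\theta)\to0$ as $\theta\to\infty$, uniformly over admissible pairs.

*Proof.* Suppose not. For fixed $\lambda$, the function $\bar\mu(\lambda,\cdot)$ is continuous and tends to zero. Increasing $\theta$ preserves admissibility. So for large $n$ there are admissible pairs with
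$$\bar\mu(\lambda_n,\theta_n)=\varepsilon_n:=1/n$$
and with $\theta_n$ as large as we wish. We require
$$
\varepsilon_n\theta_n^H\to\infty,\qquad\theta_n\,\delta(\varepsilon_n^2)\to\infty.\tag{5.3}
$$
Put $A_n=\theta_n^{-1}A_{\lambda_n}$ and $G_n=\varepsilon_n^{-1}\theta_n^{-H}G$. The spectrum of $A_n$ lies in $|\operatorname{Re}z|\le1/2$, and
$$\mu_1(A_n,G_n)=1.\tag{5.4}$$

By Lemma 3.1(ii), after a conjugation depending on $n$, the letters of $(A_n,G_n)$ are bounded in the Euclidean norm. Pass to a subsequence along which the number of clusters is constant and each $\omega_{ab}$ has a limit in $[-\infty,\infty]$. Merge the clusters whose distance stays bounded. The letters remain bounded, and now $|\omega_{ab}|\to\infty$ for $a\ne b$.

Along a further subsequence, the letters converge to matrices $\Pi_a,D,F^l_{ab}$. We may also assume that all differences and all defined ratios of the $\omega_{ab}$ converge in $[-\infty,\infty]$.

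A *frequency* $\nu$ is one of the sequences $\omega_{a'b'}$, the zero sequence included. Its *class* $[\nu]$ is the set of $(a,b)$ for which $\omega_{ab}-\nu$ stays bounded. Define
$$
\Psi^l_\nu(t)=\sum_{(a,b)\in[\nu]}e^{-\mathrm it\lim(\omega_{ab}-\nu)}\,e^{-tD}F^l_{ab}\,e^{tD}.
$$

For a complex $\chi\in C_c^\infty(0,1)$, let $\phi_n$ have $l$th component $2\langle\nu\rangle^{-\beta}\operatorname{Re}(\chi(t)e^{\mathrm i\nu t})$ and all other components zero. Let $U_n$ be the map of Corollary 3.4 for $(A_n,G_n)$. Integration by parts bounds the terms of $U_n(\phi_n)$ with index $(a,b)$ by $C\langle\omega_{ab}\mp\nu\rangle^{\beta-1}$. Hence
$$
U_n(\phi_n)\to\int_0^1\big(\chi\Psi^l_\nu+\bar\chi\Psi^l_{-\nu}\big)dt.\tag{5.5}
$$
Let $\mathfrak g$ be the real Lie algebra generated by these limits. Equivalently, it is generated by the matrices
$$
z\Psi^l_\nu(t)+\bar z\Psi^l_{-\nu}(t),\qquad z\in\mathbb C,\quad t\in[0,1].\tag{5.6}
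$$

*Step 1: every element of $\mathfrak g$ has purely imaginary spectrum.*

Choose test functions $\phi_n^1,\dots,\phi_n^m$ as above whose limits $U^1,\dots,U^m$ in (5.5) generate $\mathfrak g$. Interpolation between the Sobolev norms of orders $0$ and $1$, for each $j$ separately, gives
$$\Big\|\sum_{k,j}c_{kj}\,\phi_n^j(\cdot-k)\Big\|_\beta\le C\|c\|_{\ell^2}$$
uniformly in $n$. By duality,
$$\sum_{k,j}\Big(\int f\cdot\phi_n^j(\cdot-k)\Big)^2\le C\|f\|^2_{-\beta}\le C'\,\mathbb E\Big(\int f\cdot dB\Big)^2.$$
After multiplying the test functions by a small constant, we can therefore write
$$
B=B'+\sum_{k\ge0}\sum_{j=1}^m\mathsf z_{kj}\int_0^\cdot\phi_n^j(s-k)\,ds.
$$
Here the $\mathsf z_{kj}$ are independent standard normal variables, independent of $B'$, and $\operatorname{Cov}B'\ge\frac12\operatorname{Cov}B$.

Let $X_n$ be the solution for $(A_n,\varepsilon_nG_n)$, and let $g_k$ be its propagator over $[k,k+1]$. Given $B'$, the $g_k$ are independent and satisfy $|\det g_k|=1$. The variables
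$$d_k=\inf_{\mathsf n}\log\frac{v(\mathsf n)}{v(\mathbb E[\mathsf n\circ g_k\mid B'])}\ge0$$
are identically distributed.

Start from the Euclidean norm and integrate out the propagators from the last to the first. A final incomplete interval does not increase $v$, by Lemma 5.3. The resulting norm is at most $\mathbb E[\|X_n(T)\|\mid B']$ times the Euclidean norm. Hence
$$\sum_{k<\lfloor T\rfloor}d_k\le2N\log\mathbb E[\|X_n(T)\|\mid B'].$$
Apply (5.2) to the rescaled equation and take the lower limit as $T\to\infty$, with $n$ fixed. This gives $\mathbb Ed_0\le2N\Gamma/\theta_n$. By (5.3),
$$\mathbb P\big(d_0<\delta(\varepsilon_n^2)\big)\to1.$$

Keep $B'$, and take independent copies $\mathsf z^0,\dots,\mathsf z^m$ of the vector $(\mathsf z_{0j})_j$. Let $g^0,\dots,g^m$ be the corresponding propagators over $[0,1]$, and put $h_j=(g^0)^{-1}g^j$. By Lemma 5.3, with probability tending to one there is a norm in which every $h_j^{\pm1}$ has operator norm at most $e^{2\varepsilon_n^2}$.

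Fix $\eta>0$. Consider the event that each $\mathsf z^j-\mathsf z^0$ is within $\eta$ of the $j$th unit vector. Its probability is positive and independent of $n$. By (3.9), the driver of $g^0$ satisfies $\mathcal N_0\le M$ outside an event of half that probability, for some $M$ independent of $n$. For large $n$ all three events therefore occur together, and (3.10) gives
$$h_j=I+\varepsilon_n\big(U^j+O(\eta)+o(1)\big).$$

Let $\eta\to0$ slowly. We obtain deterministic matrices $h_{j,n}=I+\varepsilon_n(U^j+o(1))$, and for each $n$ one norm in which all $h_{j,n}^{\pm1}$ have operator norm at most $e^{2\varepsilon_n^2}$. The powers $h_{j,n}^{\lfloor t/\varepsilon_n\rfloor}$ converge to $e^{tU^j}$ and have operator norm at most $1+o(1)$ in these norms.

Every finite product of matrices $e^{tU^j}$ thus has spectral radius at most $1$. So does every element of the closed group they generate, whose Lie algebra contains $\mathfrak g$. Hence $\rho(e^{\pm U})\le1$ for all $U\in\mathfrak g$.

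*Step 2: each generator $U$ in (5.6) satisfies $\operatorname{tr}U^2=0$.*

Fix $l$ and omit it from the notation. Put
$$c_\nu=\sum_{(a,b)\in[\nu]}\operatorname{tr}(F_{ab}F_{ba}).$$
For $U$ in (5.6), $\operatorname{tr}U^2$ equals $2|z|^2c_\nu$ if $\nu\ne0$, and $(2\operatorname{Re}z)^2c_0$ if $\nu=0$. By Step 1, every $c_\nu$ is real and nonpositive.

Let $|\lambda|\le r$, with $r\ge1$. The function
$$u(w)=s(A_\lambda+wG_l)=\log\rho(e^{A_\lambda+wG_l})$$
is continuous and subharmonic on $\mathbb C$, by Vesentini's theorem [22]. It is at most $s_{2r}$ on $[-r,r]$ and at most $C(r+|w|)$ everywhere. In a half disc of radius $r$, the harmonic measure of the arc at $w$ is at most $C|w|/r$. It follows that
$$u(w)\le s_{2r}+C|w|\qquad(w\in\mathbb C).$$

If $1/w$ is an eigenvalue of $(z-A_\lambda)^{-1}G_l$, then $z$ is an eigenvalue of $A_\lambda+wG_l$. Therefore $\rho((z-A_\lambda)^{-1}G_l)\le C/\operatorname{Re}z$ whenever $\operatorname{Re}z\ge2s_{2r}$. After rescaling, (5.3) yields
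$$
\sup_{\operatorname{Re}z\ge1}(\operatorname{Re}z)^2\Big|\operatorname{tr}\big[\big((z-A_n)^{-1}G_n\big)^2\big]\Big|\le C\varepsilon_n^{-2}\theta_n^{-2H}\to0.\tag{5.7}
$$
In terms of the letters of $(A_n,G_n)$, this trace equals
$$
\sum_{a,b}\langle\omega_{ab}\rangle^{2\beta}\operatorname{tr}\big[(z-\mathrm i\omega_a-D_n)^{-1}F_{ab,n}(z-\mathrm i\omega_b-D_n)^{-1}F_{ba,n}\big].\tag{5.8}
$$

Fix a cluster $e$, a frequency $\nu$ and $x\ge1$. Put $\sigma=\langle\nu\rangle$, $z=\sigma x+\mathrm i\omega_e$ and $y_a=\lim\omega_{ae}/\sigma$. Multiply (5.8) by $\sigma^{2-2\beta}$. The result tends to zero by (5.7). Its $(a,b)$ term is at most
$$C\langle\omega_{ae}/\sigma\rangle^{2\beta-1}\langle\omega_{be}/\sigma\rangle^{2\beta-1},$$
so only terms with finite $y_a$ and $y_b$ survive.

If $\nu=0$, we get $\operatorname{tr}[((x-D)^{-1}F_{ee})^2]=0$. Multiplying by $x^2$ and letting $x\to\infty$ gives $\operatorname{tr}F_{ee}^2=0$. Thus $c_0=0$.

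If $\nu\ne0$, we get
$$\sum_{y_a,\,y_b\text{ finite}}\frac{|y_a-y_b|^{2\beta}\operatorname{tr}(F_{ab}F_{ba})}{(x-\mathrm iy_a)(x-\mathrm iy_b)}=0.$$
Multiply by $x^2$ and let $x\to\infty$. Then sum over one $e$ from each equivalence class of the relation $\omega_{ab}=O(\sigma)$. This gives
$$\sum_{\omega_{ab}=O(\sigma)}\Big(\lim\frac{|\omega_{ab}|}\sigma\Big)^{2\beta}\operatorname{tr}(F_{ab}F_{ba})=0.$$
The weights are nonnegative, constant on each class $[\nu']$, and equal to $1$ on $[\nu]$. Since all $c_{\nu'}\le0$, we conclude that $c_\nu=0$.

*Step 3: the contradiction.*

By Step 1, the invariant form $\operatorname{tr}(UU')$ is real and negative semidefinite on $\mathfrak g$. Its null vectors therefore form an ideal, which contains the generators by Step 2. So $\operatorname{tr}U^2=0$ on all of $\mathfrak g$. As the spectra are imaginary, every element of $\mathfrak g$ is nilpotent.

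By Engel's theorem, all products of $2N$ elements of $\mathfrak g$ vanish. The same holds for the complex span $\mathcal V$ of the matrices $\Psi^l_\nu(t)$, $t\in[0,1]$. By analyticity, $\mathcal V$ contains these matrices for every real $t$.

Let $\mathcal W$ be the space of real vectors $(w_a)$ for which $\sum w_a\omega_a$ has a finite limit. Choose real numbers $x_a$ such that this limit equals $\sum w_ax_a$ on $\mathcal W$. No difference of two distinct unit vectors lies in $\mathcal W$. By adding a large generic vector of $\mathcal W^\perp$, we can arrange that $|x_a-x_b|>2\rho(D)$ for $a\ne b$.

Put $\tilde D=D+\mathrm i\sum x_a\Pi_a$. Its blocks have disjoint spectra, so $\Pi_a$ and $D$ are polynomials in $\tilde D$. For $\nu=\omega_{a'b'}$,
$$\Psi^l_\nu(t)=e^{\mathrm it(x_{a'}-x_{b'})}\,e^{-t\tilde D}\,\Psi^l_\nu(0)\,e^{t\tilde D}.$$
Thus conjugation by $e^{t\tilde D}$ preserves $\mathcal V$.

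The subspaces $V_j=\operatorname{span}(\mathcal V^j\mathbb C^N)$ decrease to zero. They are invariant under $\tilde D$, and hence under $\Pi_a$ and $D$. Moreover $F^l_{ab}=\Pi_a\Psi^l_{\omega_{ab}}(0)\Pi_b$ maps $V_j$ into $V_{j+1}$. Every word in the limiting letters that contains an $F$ therefore has trace zero. By (3.2), $\mu_1(A_n,G_n)\to0$, which contradicts (5.4). ∎

We can now prove the main result.

**Theorem 5.5.** Let $H\in(1/2,1)$, and let $A,G_1,\dots,G_d$ be complex $N\times N$ matrices. For the solution of (2.3), the following statements are equivalent:

(i) $\liminf_{t\to\infty}t^{-1}\log\mathbb E\|X(t)\|<\infty$;

(ii) for every $p>0$ there is $C_p$ such that $\mathbb E\|X(t)\|^p\le C_pe^{C_pt}$ for all $t\ge0$;

(iii) $(A,G)$ satisfies Assumption A.

If they hold, then for every $p>0$,
$$
\lim_{\varepsilon\downarrow0}\underline\Gamma_p(A,\varepsilon G)=\lim_{\varepsilon\downarrow0}\overline\Gamma_p(A,\varepsilon G)=p\sup_{\lambda\in\mathbb R^d}s(A_\lambda).\tag{5.9}
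$$

*Proof.* Theorem 4.2 shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i), and normalize the traces as before Lemma 5.4.

Suppose that $s_r$ is unbounded. Since $s_r\le Cr$, there are $r_n\to\infty$ with $s_{2r_n}\le4s_{r_n}$. Let $\lambda_n$ attain the maximum in $s_{r_n}$, and put
$$\theta_n=2s_{2r_n},\qquad\varepsilon_n=\bar\mu(\lambda_n,\theta_n)+1/n.$$
By Lemma 5.4, $\varepsilon_n\to0$. Define $A_n=\theta_n^{-1}A_{\lambda_n}$ and $G_n=\varepsilon_n^{-1}\theta_n^{-H}G$. Then $\mu_1(A_n,G_n)\le1$, so Lemma 3.1 provides uniformly bounded decompositions.

The real parts of the eigenvalues sum to zero, so $s(A_{\lambda_n})\ge(s_{r_n}-1)/N$. Lemma 5.2 gives
$$\liminf_n\underline\Gamma_{1/2}(A_n,\varepsilon_nG_n)\ge\frac1{16N}.$$
But rescaling and (5.1) give $\underline\Gamma_{1/2}(A_n,\varepsilon_nG_n)\le\Gamma/(2\theta_n)\to0$, a contradiction.

So $s_r$ is bounded, and Assumption A(i) holds. For a fixed large $\theta$, every pair $(\lambda,\theta)$ is now admissible, and Lemma 5.4 gives $\bar\mu(\lambda,\theta)\le1$ for all $\lambda$. Rescaling the $\xi_j$ in (2.4) yields Assumption A(ii) with $c=\theta$.

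The upper bound in (5.9) is part of Theorem 4.2. For each fixed $\lambda$, (5.1) and Lemma 5.2 give
$$\liminf_{\varepsilon\downarrow0}\underline\Gamma_p(A,\varepsilon G)\ge2\liminf_{\varepsilon\downarrow0}\underline\Gamma_{p/2}(A_\lambda,\varepsilon G)\ge p\,s(A_\lambda).$$
This is the lower bound. ∎

**Theorem 5.6.** For every pair $(A,G)$ there is a rational $H_c\in[1/2,1]$ such that, for $H\in(1/2,1)$, the statements of Theorem 5.5 hold if and only if $H\ge H_c$. Every rational number in $(1/2,1)$ is the index $H_c$ of a real pair with $d=1$.

*Proof.* If $s^*=\infty$, take $H_c=1$. Otherwise fix $c=s^*+1$, as the remark after Lemma 3.1 allows. Let $f(r)$ be the supremum of the numerator of (2.4) for $A_\lambda$, over all $\lambda$, all $k\le N^2$, all $l_j$, and all $\xi_j$ with $\prod\langle\xi_j-\xi_{j+1}\rangle\le r$.

If $f$ takes the value $\infty$, take $H_c=1$. If not, $f$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. Hence $1+f(r)\sim br^\vartheta$ with $b>0$ and a rational $\vartheta\ge0$ [11, Appendix A.2]. Assumption A holds exactly when $\beta\ge\vartheta$, so $H_c=\min\{1,1/2+\vartheta\}$.

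*Construction.* Let $\beta_0=j/r\in(0,1/2)$, with integers $j\ge1$ and $r\ge4$. Arrange $N=2r+j$ basis vectors in a directed cycle, and divide it into consecutive blocks $a=1,\dots,r$. The size $n_a$ of block $a$ is $3$ for $a\le j$ and $2$ otherwise.

Let $E_0$ be the shift along the $r+j$ edges inside blocks, and $E_1$ the shift along the $r$ edges between blocks. Let $\Sigma$ act as multiplication by $a$ on block $a$. Set
$$A=E_1,\qquad G=\mathrm i\Sigma+E_0.$$
We show that $H_c=1/2+\beta_0$. Regarding $\mathbb C^N$ as $\mathbb R^{2N}$ does not change $\|X(t)\|$, so it gives a real pair with the same index.

The range $|\lambda|\le1$ causes no difficulty, since there $\|A_\lambda\|<2^N$. Let $|\lambda|\ge1$. We have
$$\det(z-A_\lambda)=(1-w)\prod_a(z-\mathrm i\lambda a)^{n_a},\qquad w=\frac{\lambda^{r+j}}{\prod_a(z-\mathrm i\lambda a)^{n_a}}.$$
Put $d_a=|z-\mathrm i\lambda a|$, and let block $e$ minimize $d_a$. The other blocks satisfy $d_a\ge|\lambda|/2$, and their total size is at least $r+j+1$. So for $\operatorname{Re}z\ge2^N$,
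$$|w|\le2^N|\lambda|^{-1}d_e^{-2}\le1/2.\tag{5.10}$$
Thus $s^*\le2^N$. Take $c=2^N+1$ and $z=c+\mathrm i\xi$.

Conjugate by a positive diagonal matrix so that the inner edges of $A_\lambda$ have weights of modulus $1$ and the outer edges have weight $|\lambda|^{1+\beta_0}$. Then $G$ becomes $\mathrm i\Sigma+|\lambda|^{-1}E_0$. An entry of the resolvent is computed along the shortest directed path between its two vertices. It equals $(1-w)^{-1}$ times the product of the edge weights, divided by the product of the factors $z-\mathrm i\lambda a$ over the vertices of the path.

*Upper bound.* Put $\tilde d_a=\min\{d_a,|\lambda|\}$. Let $\Theta(\xi)$ be diagonal, with entry $\tilde d_a^{\beta_0}$ at the first vertex of block $a$, entry $\tilde d_a^{-\beta_0}$ at its last vertex, and entry $1$ at a middle vertex. Since $2\beta_0<1$,
$$\|\Theta(\xi)^{-1}G\,\Theta(\xi')\|\le C\langle\xi-\xi'\rangle^{\beta_0}.\tag{5.11}$$
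In $\Theta^{-1}A_\lambda\Theta$, an inner edge of block $a$ has modulus at most $d_a$, and an outer edge has modulus at most $2|\lambda|$. We claim that
$$\|\Theta(\xi)^{-1}\mathsf R_\lambda(\xi)\Theta(\xi)\|\le C.\tag{5.12}$$

If a path leaves block $e$ and returns to it, its quotient has modulus at most $|w|d_e$, which is bounded by (5.10). For any other path, choose one of its vertices as a root, in block $e$ if possible. Assign each edge to its endpoint farther from the root. Outer edges are then assigned to vertices outside block $e$, so each edge has modulus at most $4d_a$ at its assigned vertex. This proves (5.12).

By (5.11) and (5.12), Assumption A holds when $\beta\ge\beta_0$.

*Lower bound.* Let $\lambda\to+\infty$ and $\xi_a=\lambda a$. Write $a^-$ and $a^+$ for the cyclic predecessor and successor of $a$. Let $\Theta_a$ be $\Theta(\xi_a)$ with its entries on block $a$ replaced by $1$. This changes it only by bounded factors.

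The matrix $\lambda^{-\beta_0}\Theta_a^{-1}G\Theta_{a^-}$ converges to a diagonal matrix with two nonzero entries. They are $\mathrm ia^-$ at the last vertex of block $a^-$, and $\mathrm ia$ at the first vertex of block $a$.

The matrices $\Theta_a^{-1}\mathsf R_\lambda(\xi_a)\Theta_a$ are bounded. Their entry from the first to the last vertex of block $a$ tends to $c^{-n_a}$. Starting one vertex earlier multiplies this limit by $1/(\mathrm i(a-a^-))$. Ending one vertex later multiplies it by $1/(\mathrm i(a-a^+))$.

In the cyclic product, each passage from block $a^-$ to block $a$ therefore contributes
$$\frac{a^-}{a-a^-}+\frac a{a^--a}=-1.$$
Consequently
$$\operatorname{tr}\big(\mathsf R_\lambda(\xi_r)G\cdots\mathsf R_\lambda(\xi_1)G\big)=\big((-1)^rc^{-N}+o(1)\big)\lambda^{r\beta_0}.$$
The denominator in (2.4) is of order $\lambda^{r\beta}$. So Assumption A fails when $\beta<\beta_0$. ∎

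*Remark.* If a large multiple of $I$ is subtracted from $A$, this example is exponentially stable in mean square at $H=H_c$. Its second moment still grows faster than every exponential for each $H\in(1/2,H_c)$. In particular, Assumption A(ii) cannot be dropped. For rational matrices and rational $H$, Assumption A is a first-order sentence over the real field, so it can be decided by a finite algorithm.

## 6. Stochastic LQ games with Markov chains

We return to (2.1) and (2.2). On tuples $M=(M_i)_{i\in\mathbb S}$ of real symmetric $n\times n$ matrices, define
$$
\begin{aligned}
(\mathcal AM)_i&=A(i)M_i+M_iA(i)^T+\sum_kC_k(i)M_iC_k(i)^T+\sum_jq_{ji}M_j,\\
(\mathcal G_lM)_i&=G_l(i)M_i+M_iG_l(i)^T.
\end{aligned}
$$
Let $\mathcal X(t,s)$ be the propagator of (2.3) for the pair $(\mathcal A,\mathcal G)$.

We solve (2.1) by smoothing the fractional driver, as in [16]. Freeze a path of $B^H$, also inside the control. Approximate the driver by smooth paths in a Hölder norm of order greater than $1/2$, and take the $L^2$ limit of the Itô solutions. The next lemma justifies this.

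**Lemma 6.1.** Let $u$ be $\mathbb F$-progressively measurable, with $\mathbb E[|u(t)|^2\mid B^H]\le\upsilon(t)^2$ for a deterministic $\upsilon\in L^2_{\rm loc}$. Then the limit exists and does not depend on the approximation. If $h=0$, the function $m(t)=\mathbb E[|x(t)|^2\mid B^H]$ satisfies
$$
m(t)\le C\|\mathcal X(t,0)\|\,|x_0|^2+C\int_0^t\|\mathcal X(t,s)\|\big(\upsilon\sqrt m+\upsilon^2\big)(s)\,ds.\tag{6.1}
$$
If also $u=0$, then $\|\mathcal X(t,0)\|$ is comparable, with deterministic constants, to the sum of $m(t)$ over a fixed finite set of initial pairs $(x_0,i)$.

*Proof.* Appending the constant coordinate $1$ to $x$ reduces the existence statement to $h=0$. Put $f=B(\alpha)u$ and $g_k=D_k(\alpha)u$. Let $x$ and $x'$ be the solutions for smooth drivers $y$ and $y'$, and take expectations with the path of $B^H$ frozen.

By Itô's formula, $M_i=\mathbb E[xx'^T\mathbf 1_{\alpha=i}]$ solves
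$$dM_i=\big((\mathcal AM)_i+\Sigma_i\big)dt+\sum_l\big(G_l(i)M_i\,dy_l+M_iG_l(i)^Tdy_l'\big),$$
where $\mathcal A$ is extended to nonsymmetric matrices by the same formula, and
$$\Sigma_i=\mathbb E\Big[\mathbf 1_{\alpha=i}\Big(xf^T+fx'^T+\sum_k\big(C_kxg_k^T+g_kx'^TC_k^T+g_kg_k^T\big)\Big)\Big].$$
For $y=y'$, variation of constants gives (6.1). This bounds the second moments locally uniformly along the approximating sequence.

Now $\mathbb E|x-x'|^2$ is the alternating sum of $\sum_i\operatorname{tr}M_i$ over the four driver pairs $(y,y)$, $(y,y')$, $(y',y)$ and $(y',y')$. By (F1), the four propagators have the same limit. The alternating sums of the initial values and of the sources vanish. The approximating solutions are therefore Cauchy in $L^2$, and the moment relations pass to the limit.

If $u=0$, then $\mathcal X(t,0)$ maps the tuple with single entry $x_0x_0^T$ in position $i$ to a positive semidefinite tuple of total trace $m(t)$. Finitely many such tuples span the whole space. ∎

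Let $\mathcal U^K$ consist of the controls in $L^{2,K}_{\mathbb F}$ that are progressively measurable for the filtration of $(W,\alpha)$. A *saddle point* is a pair $(u_1^*,u_2^*)\in\mathcal U^K$ such that
$$J^K(u_1^*,u_2)\le J^K(u_1^*,u_2^*)\le J^K(u_1,u_2^*)\qquad\text{for all }(u_1,u_2)\in\mathcal U^K.$$

**Assumption B.** $R_{11}(i)>0$ and $R_{22}(i)<0$ for every $i\in\mathbb S$.

**Theorem 6.2.** The following statements are equivalent:

(i) for each initial pair $(x_0,i)$, the state with $u=0$ belongs to $L^{2,K}_{\mathbb F}$ for some $K$;

(ii) $(\mathcal A,\mathcal G)$ satisfies Assumption A;

(iii) there is $K_0$ such that, for all $K<K_0$ and all initial pairs, the state belongs to $L^{2,K}_{\mathbb F}$ for every $u\in\mathcal U^K$ and for every bounded $\mathbb F$-progressively measurable $u$.

If they hold together with Assumption B, there is $K_1\le K_0$ such that the game has a unique saddle point in $\mathcal U^K$ for every $K<K_1$ and every initial pair.

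*Proof.* Clearly (iii) implies (i).

Assume (i). Subtracting the solution with $x_0=0$ removes the terms $h_l$. The last assertion of Lemma 6.1 then gives
$$\int_0^\infty e^{2Kt}\,\mathbb E\|\mathcal X(t,0)\|\,dt<\infty$$
for some $K$. Theorem 5.5 yields (ii).

Assume (ii). Write $x=x^0+x^u$, where $x^0$ is the uncontrolled state and $x^u$ is the solution with $x_0=0$ and $h=0$.

The pair governing the conditional second moments of $(x^0,1)$ is block triangular. Its diagonal blocks are $(\mathcal A,\mathcal G)$, the pair governing the conditional first moments of the homogeneous equation, and the forward equation of the chain. By the Cauchy–Schwarz inequality, the first moment propagator is bounded by $C\|\mathcal X(t,0)\|^{1/2}$. Theorem 5.5 shows that all three blocks satisfy Assumption A. By the remark after Lemma 3.1, so does the whole pair. Hence $\mathbb E|x^0(t)|^2\le Ce^{Ct}(1+|x_0|^2)$.

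Put $\bar m(t)=\mathbb E|x^u(t)|^2$. It is locally bounded by (6.1) and Lemma 3.3. Theorem 5.5 with $p=2$ and the stationarity of the increments give $(\mathbb E\|\mathcal X(t,s)\|^2)^{1/2}\le Ce^{C(t-s)}$. Taking expectations in (6.1) and using the Cauchy–Schwarz inequality, we find
$$\bar m(t)\le C\int_0^te^{C(t-s)}\big(\bar m(s)+\upsilon(s)^2\big)ds.$$
Gronwall's inequality gives $\bar m(t)\le C\int_0^te^{C_1(t-s)}\upsilon(s)^2ds$. Thus, for $2K+C_1<0$,
$$
\mathbb E\int_0^\infty e^{2Kt}|x^u|^2dt\le\frac C{|2K+C_1|}\int_0^\infty e^{2Kt}\upsilon^2dt.\tag{6.2}
$$
Take $\upsilon$ constant for bounded controls, and $\upsilon^2=\mathbb E|u|^2$ for $u\in\mathcal U^K$. This proves (iii).

Finally, $J^K$ is a continuous quadratic functional on the Hilbert space $\mathcal U^K$. By (6.2), its Hessian $\mathcal M$ differs from multiplication by $R(\alpha)$ by an operator of norm $O(|K|^{-1/2})$. Under Assumption B, for all sufficiently negative $K$, the blocks $\mathcal M_{11}$ and $-\mathcal M_{22}$ are uniformly positive. The saddle points are then exactly the critical points of $J^K$. Since
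$$\big\langle\operatorname{diag}(I,-I)\mathcal Mu,u\big\rangle=\langle\mathcal M_{11}u_1,u_1\rangle-\langle\mathcal M_{22}u_2,u_2\rangle,$$
the Lax–Milgram theorem shows that $\mathcal M$ is invertible. There is therefore exactly one critical point. ∎

**Corollary 6.3.** Let $u=0$ and $h=0$, and replace $G_l$ by $\varepsilon G_l$ with $\varepsilon>0$. Put $s^*=\sup_\lambda s(\mathcal A+\sum_l\lambda_l\mathcal G_l)$.

(i) If $(\mathcal A,\mathcal G)$ violates Assumption A, then for every $\varepsilon$ there is an initial pair whose state belongs to no $L^{2,K}_{\mathbb F}$.

(ii) Suppose that Assumption A holds, and fix $K$. For all small $\varepsilon$, every state belongs to $L^{2,K}_{\mathbb F}$ if $K<-s^*/2$, and some state does not if $K>-s^*/2$. If $s^*<0$, the system is exponentially stable in mean square for all small $\varepsilon$.

*Proof.* Combine the last assertion of Lemma 6.1 with Theorem 5.5, taking $p=1$ in (5.9). ∎

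**Example.** Let $n=2$ and $d=1$. Take two regimes with jump rates $1$, no Brownian term, $u=0$, $h=0$, and
$$A(1)=A(2)=-\kappa I,\qquad G(1)=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad G(2)=G(1)^T,\qquad\kappa>0.$$
In each regime alone, $x(t)=e^{-\kappa t}(I+G(i)B^H(t))x_0$, and every moment decays exponentially.

With switching, consider the equation for the conditional first moments with drift $\lambda$. Its characteristic polynomial is $((z+\kappa+1)^2-1)^2-\lambda^2$. The root $\sqrt{1+|\lambda|}-\kappa-1$ is unbounded in $\lambda$, so Assumption A(i) fails for that equation. By Theorem 5.5, no discount rate makes all states square integrable, however large $\kappa$ is.

*Remark.* If $\sup_\lambda\|\exp(\sum_l\lambda_lG_l(i))\|<\infty$ in every regime, Duhamel's formula bounds the resolvents in (2.4) uniformly in $\lambda$, for large $c$. Assumption A then holds for every $H$, whatever the other coefficients are. Additive fractional noise, where $G_l=0$, is a special case.

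## 7. Conclusion

For $H>1/2$, we have characterized the constant-coefficient linear equations with multiplicative fractional noise whose moments grow at most exponentially. The characterization is semialgebraic for rational $H$, has a rational critical Hurst index, and identifies the weak-noise limit of the moment exponents. Applied to conditional second moments, it decides when a discounted LQ game with Brownian motion, fBm and regime-dependent coefficients has square integrable states. We have not treated time-dependent or general random coefficients, the case $H<1/2$, or saddle points for players who also observe the fractional noise.
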